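# The Critical Noise Level for Spurious Local Minima in Fully Observed 2D Point Feature SLAM without Odometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the noise level at which a multiple-step least squares SLAM problem stops having a single local minimum. The setting is planar: each of $m+1$ poses observes all $n$ features, the errors are independent Gaussian with covariance $\sigma^2I_2$, and odometry is not used. Let $D$ be the root mean square radius of the map, and put

$$\sigma_c=\frac D2\left(\frac{\pi mn}{\log(m/n)\,\log\log m}\right)^{1/4}.$$

Fix $0<\varepsilon<1/2$ and let $m\to\infty$ with $\sqrt m\le n\le m^{1-\varepsilon}$. With probability tending to one, there is exactly one local minimum if $\sigma\le(1-\varepsilon)\sigma_c$, and there are at least $(\log m)^{\varepsilon n/5}$ if $\sigma\ge(1+\varepsilon)\sigma_c$. For $m^\varepsilon\le n<\sqrt m$ the transition is located up to a constant factor. The level $\sigma_c$ exceeds the known guarantee for semidefinite relaxation of the Procrustes problem by a power of $m$. It is within a logarithmic factor of the level at which the data carry no information about the map.

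*Key words:* Multiple-step SLAM; least squares; number of local minima; Procrustes problem; Kac–Rice formula.

## 1 Introduction

Simultaneous Localization and Mapping (SLAM) is usually solved by local optimization of a nonconvex least squares objective. When the covariance matrices are spherical, this often succeeds from very poor initial values (Huang, Lai, Frese & Dissanayake 2010). For one-step SLAM the reason is known: a second local minimum requires enormous noise (Wang, Huang, Frese & Dissanayake 2013). Wang et al. (2015) reduced the $m$-step problem to the robot orientations, and found all minima of a two-step problem from a polynomial of degree six. In their simulations a second minimum appeared only at very high noise, and later when there were more features. This raises the question of how much noise an $m$-step problem tolerates, and how the answer depends on the numbers of poses and features.

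Later guarantees rest mainly on semidefinite relaxation (Chaudhury, Khoo & Singer 2015; Rosen et al. 2019; Holmes & Barfoot 2022). The closest is due to Ling (2021), who treats registration of fully observed point sets under Gaussian noise, with reflections allowed. For a well-conditioned planar map with $n\le m$, he shows that the relaxation is tight, and that a spectrally initialized iteration finds the optimum, when $\sigma\lesssim D\sqrt{n/\log m}$. Spurious minima have been excluded for phase synchronization and for rank-relaxed problems (Boumal 2016; Ling 2023; McRae 2025), also under conditions that make the relaxation tight. These are sufficient conditions, and they do not say when spurious minima appear.

This paper proves two results for fully observed planar SLAM with a common spherical covariance and no odometry:

(i) If $n\to\infty$ and $n\le m^{1-\varepsilon}$, the local minimum is unique with high probability for $\sigma\le(1-\varepsilon)\sigma_c$.

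(ii) If also $n\ge\sqrt m$, the number of local minima is superexponential in $n$ with high probability for $\sigma\ge(1+\varepsilon)\sigma_c$. For $m^\varepsilon\le n<\sqrt m$ this holds above a constant multiple of $\sigma_c$.

Several methods are borrowed. Counting minima by the Kac–Rice formula comes from the study of random landscapes (Fyodorov 2004; Belius et al. 2021; Maillard, Bonnaire & Biroli 2026). Minima orthogonal to the signal were studied for spiked tensors by Ben Arous et al. (2019), and second moments of such counts by Subag (2017). Combining a weak second moment bound with concentration goes back to Frieze (1990). What is particular to the present problem is that the curvature contributed by one pose has a logarithmically divergent variance. Both logarithms in $\sigma_c$ come from this.

Section 2 states the problem and Section 3 eliminates the poses. Sections 4 and 5 prove (i) and (ii). Section 6 gives examples and Section 7 concludes.

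*Notations:* The plane is identified with $\mathbb C$, and $\langle a,e\rangle=e^*a$. $CN(\mu,I)$ is the circular Gaussian law with unit variance in each complex coordinate. $\det_+H$ equals $\det H$ if $H\succ0$, and $0$ otherwise. Limits are taken as $m\to\infty$. The constants $c,C>0$ may change from line to line and may depend on $\varepsilon$, but not on $m,n,\sigma$ or the map.

## 2 Problem Formulation

Let the features be $f_1,\dots,f_n\in\mathbb C$. Pose $i\in\{0,\dots,m\}$ has position $p_i\in\mathbb C$ and orientation $z_i$ with $|z_i|=1$, and $(p_0,z_0)=(0,1)$. True values are marked by $\circ$ and are arbitrary. The observations are

$$Z^i_j=\overline{z_i^\circ}\,(f_j^\circ-p_i^\circ)+\text{noise},$$

with independent $N(0,\sigma^2I_2)$ errors. The maximum likelihood estimate minimizes

$$F=\sum_{i=0}^m\sum_{j=1}^n|f_j-p_i-z_iZ^i_j|^2 .\tag{1}$$

Let $\mathcal N\ge1$ be the number of local minima of $F$. Let $D>0$ be the root mean square distance of the true features from their centroid. Put

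$$N=m+1,\qquad k=n-2,\qquad \gamma=\frac kN,\qquad \rho=\frac{nD^2}{2\sigma^2}.$$

Then $\sigma=\sigma_c$ means $\rho^2=\frac4\pi\frac nm\log\frac mn\,\log\log m$.

## 3 Alternative Formulation with the Poses Eliminated

### 3.1 Reduction to the shape of the map

Center scan $i$ and divide it by $\sqrt2\sigma$. The result is a vector $a_i$ in the zero-sum subspace of $\mathbb C^n$, which we identify with $\mathbb C^{k+1}$.

For fixed orientations, (1) is a positive definite quadratic function of the positions. Eliminating them, as in Wang et al. (2015), preserves local minima and leaves

$$2\sigma^2\Big(\sum_i\|a_i\|^2-\frac1N\Big\|\sum_iz_ia_i\Big\|^2\Big).$$

Multiplying an $a_i$ by a phase does not change $\mathcal N$. We may therefore assume that the $a_i$ are independent $CN(\mu,I)$, where $\mu$ is the centered and scaled true map and $\|\mu\|^2=\rho$. Define

$$\psi(e)=\sum_i|\langle a_i,e\rangle|$$

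on unit vectors modulo phase, that is, on $\mathbb{CP}^k$. A point $e$ is a map shape, and $\theta\in[0,\pi/2]$ denotes its angle to $\mu$.

**Lemma 1** *Almost surely, $\mathcal N$ is the number of local maxima of $\psi$.*

**Proof.** Assume all $a_i\neq0$. Let $z$ locally maximize $\|x\|$, where $x=\sum z_ia_i$. Optimality in $z_i$ gives $\langle z_ia_i,x\rangle\ge\|a_i\|^2>0$. So $z=z(e)$, where $e=x/\|x\|$ and $z_i(e)$ is the conjugate phase of $\langle a_i,e\rangle$. For $e'$ near $e$,
$$\psi(e')\le\Big\|\sum z_i(e')a_i\Big\|\le\|x\|=\psi(e).$$

Conversely, let $e$ locally maximize $\psi$. No $\langle a_i,e\rangle$ vanishes, since otherwise $\psi$ would increase to first order in one of the directions $\pm a_i$. Stationarity gives $\sum z_i(e)a_i=\psi(e)e$. For $z'$ near $z(e)$, the direction $e'$ of $\sum z_i'a_i$ is near $e$, and $\|\sum z'_ia_i\|\le\psi(e')\le\psi(e)$. The two maps are mutually inverse modulo a common phase. ∎

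### 3.2 The expected number of local minima

Put $\alpha=\sqrt\rho\cos\theta$ and $\beta=\sqrt\rho\sin\theta$, and choose the phase of $e$ so that $\langle\mu,e\rangle=\alpha$. Write

$$h_i=\langle a_i,e\rangle=y_ie^{\mathrm i\varphi_i},\quad b_i=e^{-\mathrm i\varphi_i}(a_i-h_ie),\quad S=\sum y_i,\quad M=\frac1N\sum e^{\mathrm i\varphi_i}.$$

For $v\perp e$,

$$\psi\Big(\frac{e+v}{\|e+v\|}\Big)=S+\operatorname{Re}\Big\langle\sum b_i,v\Big\rangle-\frac12H(v)+O(\|v\|^3),$$

where $H$ is the real quadratic form in $2k$ variables

$$H(v)=S\|v\|^2-\sum_i\frac{(\operatorname{Im}\langle b_i,v\rangle)^2}{y_i}.$$

The $h_i$ are independent $CN(\alpha,1)$. Given them, the $b_i$ are independent $CN(\beta e^{-\mathrm i\varphi_i}e_1,I_k)$ for a fixed unit vector $e_1\perp e$.

**Lemma 2** *Let $K(\theta)=\mathbb E\big[e^{-N\beta^2|M|^2}\,\mathbb E(\det_+H\mid h,\ \sum b_i=0)\big]$. Then*

$$\mathbb E\mathcal N=\frac{2k}{k!\,N^k}\int_0^{\pi/2}K(\theta)\sin^{2k-1}\theta\cos\theta\,d\theta .\tag{2}$$

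*Restricting the range of integration counts the maxima with $\theta$ in that range.*

**Proof.** Where all $h_i\ne0$, the gradient $\sum b_i$ is smooth in $e$ and the data, and is a submersion in the data. By Sard's theorem its zeros there are almost surely nondegenerate. The coarea formula then gives the Kac–Rice formula (see Azaïs & Wschebor 2009). Given $h$, the gradient has density $(\pi N)^{-k}e^{-N\beta^2|M|^2}$ at zero. The volume of $\mathbb{CP}^k$ is $\pi^k/k!$, and $\theta$ has density $2k\sin^{2k-1}\theta\cos\theta$. ∎

We record some facts about $h=ye^{\mathrm i\varphi}\sim CN(\alpha,1)$ and $\omega=\omega(\alpha)=\mathbb E\cos\varphi$. The density of $y$ is $2ye^{-y^2-\alpha^2}I_0(2\alpha y)\le2y$, and

$$\sqrt\pi\Big(1-\frac{\alpha^2}2\Big)\le\mathbb E\frac1y\le\frac C{1+\alpha},\qquad \mathbb Ey=\frac{\sqrt\pi}2\Big(1+\frac{\alpha^2}2+O(\alpha^4)\Big).\tag{3}$$

Integration by parts in $y$ gives

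$$\mathbb E(2y-1/y\mid\varphi)=2\alpha\cos\varphi .\tag{4}$$

Since $\omega'=\mathbb E(\sin^2\varphi/y)$, we have $\omega\asymp\min(\alpha,1)$ and $0\le\alpha\omega'/\omega\le C$. Since $|e^{\mathrm i\varphi}-1|\le\min(2,2|h-\alpha|/\alpha)$,

$$\log\mathbb Ee^{x(\cos\varphi-\omega)}\le Cx^2/(1+\alpha^2)\qquad(x\in\mathbb R).\tag{5}$$

## 4 The Local Minimum is Unique below the Critical Noise Level

**Theorem 1** *Fix $0<\varepsilon<1/2$. In the model of Section 2, let $n\to\infty$, $n\le m^{1-\varepsilon}$ and $\sigma\le(1-\varepsilon)\sigma_c$. Then $\mathbb E\mathcal N\to1$, and hence $\mathbb P(\mathcal N=1)\to1$. The angle between the estimated and true shapes tends to zero in probability.*

In this section $t=\log(1/\gamma)\asymp\log N$. For large $m$ the assumption gives

$$\rho\ge\rho_0,\qquad \rho_0^2=(1+\varepsilon)\tfrac4\pi\gamma t\log t\to0 .$$

We split (2) at a small constant $\theta_0$, chosen in Section 4.2.

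### 4.1 Shapes far from the true one

**Lemma 3** *For fixed $\theta_0>0$, the range $\theta\ge\theta_0$ contributes $o(1)$ to (2).*

**Proof.** Let $T_j=2S-\sum_i|b_{ij}|^2/y_i$ be the trace of $H$ on the $j$th complex coordinate. Hadamard's inequality gives $\det_+H\le\prod_j(T_j/2)_+^2$. Put

$$\lambda_0=\frac{\sqrt\pi\rho_0}{2t},\qquad \lambda=\frac{\sqrt{\gamma/t}}k,\qquad\Lambda=\lambda_0+(k-1)\lambda=(1+o(1))\lambda_0 .$$

We use $(T/2)_+^2\le\lambda^{-2}e^{\lambda T}$ for $j\ge2$, and the same bound with $\lambda_0$ for $j=1$.

Let $\chi_i=y_i/(y_i+\lambda_0)$. Weighting $CN(a,1)$ by $e^{-\lambda_0|b|^2/y_i}$ gives $CN(\chi_ia,\chi_i)$ with total mass $\chi_ie^{-|a|^2(1-\chi_i)}$. Therefore

$$e^{-N\beta^2|M|^2}\,\mathbb E\Big(e^{-\lambda_0\sum|b_{i1}|^2/y_i}\Bigm|h,\sum b_i=0\Big)=\frac{\prod\chi_ie^{-\beta^2(1-\chi_i)}}{N^{-1}\sum\chi_i}\exp\Big(-\beta^2\frac{|\sum\chi_ie^{\mathrm i\varphi_i}|^2}{\sum\chi_i}\Big).$$

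The other coordinates obey this formula with $\lambda$ in place of $\lambda_0$ and with $\beta=0$. The denominator is at least $\prod\chi_i^{1/N}$. For every $x\ge0$, the last exponent is at most $Nx^2/(4\beta^2)-x\sum\chi_i\cos\varphi_i$.

Writing $\beta_0^2=\min(\beta^2,\rho_0)$, we obtain $K(\theta)\le\lambda^{-2k}(\mathbb Ee^{U-V})^N$ with

$$U=2\Lambda y-x\chi\cos\varphi+\frac{x^2}{4\beta^2},$$
$$V=\Big(1-\frac1N\Big)\Big[(k-1)\log\Big(1+\frac\lambda y\Big)+\log\Big(1+\frac{\lambda_0}y\Big)\Big]+\frac{\beta_0^2\lambda_0}{y+\lambda_0}.$$

Apply Hölder's inequality with exponents $1+1/\delta$ and $1+\delta$, where $\delta=\varepsilon/4$.

*The factor from $U$.* After centering, $y$ is sub-Gaussian at scale $C$, and $\chi\cos\varphi$ is sub-Gaussian at scale $C/(1+\alpha)$. Also $\mathbb E\chi\cos\varphi\ge\omega/2$, by (3) and $\mathbb E(\cos\varphi\mid y)\le\min(1,\alpha y)$. Take $x=c_1\alpha\min(1,\rho)$. Since $\beta^2\ge\rho\sin^2\theta_0$, both $x^2/\beta^2$ and $x^2/(1+\alpha^2)$ are at most $Cc_1x\omega$. For small $c_1$, the logarithm of this factor is at most
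$$2\Lambda\mathbb Ey-x\omega/4+C\Lambda^2 .$$

*The factor from $V$.* We have $V\ge0$, and for $y\ge\lambda_0$,

$$\Big(1-\frac1N\Big)\frac{\Lambda+\beta_0^2\lambda_0}y-\frac{(1+o(1))\lambda_0^2}{2y^2}\le V\le\frac{(1+o(1))\lambda_0}y .$$

Moreover $\mathbb E(y^{-2};y\ge\lambda_0)\le(1+o(1))t$ and $\mathbb E(y^{-1};y<\lambda_0)\le2\lambda_0$. By $e^{-s}\le1-s+s^2/2$, the logarithm of this factor is at most
$$-(\Lambda+\beta_0^2\lambda_0)\mathbb E(1/y)+(1+\delta/2+o(1))\lambda_0^2t .$$

Now add the two bounds. By (4), $\mathbb E(2y-1/y)=2\alpha\omega$. By (3) and $\beta_0^2\ge\rho_0-\alpha^2$, we have $\beta_0^2\mathbb E(1/y)\ge\sqrt\pi\rho_0-C\alpha\omega$. The term $-x\omega/4$ absorbs $C\lambda_0\alpha\omega$, because $\lambda_0=o(\min(1,\rho))$. Hence

$$\log\mathbb Ee^{U-V}\le-\sqrt\pi\rho_0\lambda_0+(1+\delta)\lambda_0^2t=-(1-\delta)(1+\varepsilon)\gamma\log t .$$

Since $\lambda^{-2k}/(k!N^k)\le(et)^k$, the contribution to (2) is at most $e^kt^{-\varepsilon k/2}\to0$. ∎

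### 4.2 Shapes near the true one

In this range (2) has to be bounded within a factor $1+o(1)$. We use the following identity, which is one of the dualities for characteristic polynomials (see Desrosiers 2009). A direct proof is included.

**Lemma 4** *Let $g_j$ be independent standard Gaussian vectors in $\mathbb R^p$, and let $\tau_j,c_0,c_1$ be real. Let $\xi=(\xi_0,\dots,\xi_5)$ be uniform on the unit sphere of $\mathbb R^6$. Let $R=R_0e^{\mathrm i\vartheta}$, where $R_0>0$ and $\vartheta$ is an independent uniform angle. Then*

$$\mathbb E\Big|\det\Big((c_0+\mathrm ic_1)I-\sum\tau_jg_jg_j^T\Big)\Big|^2=\frac{p!(p+2)!}2\,\mathbb E\Big[\frac{e^{2R(c_0\xi_0+c_1\xi_1)}}{R^{2p}}\prod_j(1-2\tau_jR\xi_0+\tau_j^2R^2)\Big].$$

**Proof.** For symmetric $X$ and $(c_0,c')\in\mathbb R\times\mathbb R^5$, let $P_X=\det((c_0-X)^2+\|c'\|^2)$ and $G=(c_0+\mathrm i\|c'\|-X)^{-1}$. Then

$$\mathbb EP_{X+\tau gg^T}=P_X\big(|1-\tau\operatorname{tr}G|^2+2\tau^2\operatorname{tr}G\bar G\big)=\Big(1-\tau\partial_{c_0}+\frac{\tau^2}4\nabla^2\Big)P_X ,$$

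where $\nabla^2$ is the Laplacian of $\mathbb R^6$. Indeed, $\partial_{c_0}P_X=2P_X\operatorname{Re}\operatorname{tr}G$ and $\nabla^2P_X=P_X(4|\operatorname{tr}G|^2+8\operatorname{tr}G\bar G)$.

The stated formula holds when there are no $g_j$, by the moments of the sphere. Finally, $e^{2R\langle\xi,(c_0,c')\rangle}$ is an eigenfunction of the displayed operator, with eigenvalue $1-2\tau R\xi_0+\tau^2R^2$. ∎

For $\theta\le\pi/4$ we have $\omega(\alpha)/\alpha\asymp1/(1+\sqrt\rho)$. Hence the equation

$$\rho\sin\theta\;\omega(\alpha)/\alpha=\sqrt\gamma\tag{6}$$

has a solution $\theta_*\le\pi/4$, and $\kappa=\sin^2\theta_*\asymp\gamma(1+\rho)/\rho^2$. Since $\rho\ge\rho_0$,

$$\kappa\log(N/\kappa)\to0,\qquad\kappa(1+\rho)\to0 .\tag{7}$$

Put

$$u=\sqrt{\gamma\kappa},\qquad x=2u\alpha-2\beta^2\omega,\qquad Z=e^{u^2+\beta^2\omega^2}\,\mathbb Ee^{x\cos\varphi}.$$

**Lemma 5** *If $\theta_0$ is small enough then, uniformly for $\theta\le\theta_0$,*

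$$K(\theta)\le(1+C\sin^2\theta+o(1))\,\Big(\frac k{eu}\Big)^{2k}Z^N .$$

**Proof.** *Step 1: centering.* The function $\det_+H$ is even and log-concave in $(b_i)$. Shifting a centered Gaussian vector cannot increase the expectation of such a function (Anderson 1955). So we may remove the mean of $(b_i)$ and replace $H$ by

$$SI_p-\sum_{j=1}^{N-1}\frac{g_jg_j^T}{2\hat y_j},\qquad p=2k .$$

Here the $1/\hat y_j$ are the eigenvalues of $\operatorname{diag}(1/y_i)$ compressed to $\mathbf 1^\perp$, and $\hat y_1$ is the smallest $\hat y_j$. Testing with the projection of a coordinate vector gives $\min y_i\ge(1-1/N)\hat y_1$. For $|\zeta|=u$, the inequality $y_i\le|y_i-\zeta|+u$ gives

$$\Big|\prod_j\Big(1-\frac\zeta{\hat y_j}\Big)\Big|=\Big|\frac1N\sum_i\prod_{l\ne i}\Big(1-\frac\zeta{y_l}\Big)\Big|\le\prod_i\frac{|y_i-\zeta|+u/N}{y_i}.\tag{8}$$

*Step 2: a bound conditional on $h$.* Put $w=u/\sqrt k=\sqrt{\kappa/N}$ and fix an integer $J\ge2$. Let $\mathcal E_J$ be the event $u-\hat y_1\le Jw$. For $J<j\le\sqrt k+1$, let $\mathcal E_j$ be the event $(j-1)w<u-\hat y_1\le jw$. These events cover all cases, and on $\mathcal E_j$ every $y_i\ge u-(j+1)w$.

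Take $R_0=2u$ in Lemma 4, and write

$$\Delta=1-\xi_0\cos\vartheta,\quad d_\pm(y)=|y-ue^{\mathrm i(\vartheta\pm\arccos\xi_0)}|+\frac uN,\quad A^2=\frac{p!(p+2)!}{2(2u)^{2p}} .$$

We claim that on $\mathcal E_j$

$$\mathbb E({\det}_+H\mid h)\le A\prod_i\frac{e^{2uy_i}}{y_i}\Big(\mathbb E_{\xi,\vartheta}\,L_j\prod_ie^{-4uy_i\Delta}d_+(y_i)d_-(y_i)\Big)^{1/2}.\tag{9}$$

Here $L_J=1$. For $j>J$ and a small constant $c_2$,

$$L_j=C\exp\big(-4c_2(j-1)^2+20c_2j\sqrt{k\Delta}\big).$$

For $j=J$, the claim follows from the Cauchy–Schwarz inequality, Lemma 4 and (8).

For $j>J$, let $H'$ be $H$ without its $g_1$ term, and put $\eta=c_2(j-1)/w$. When $H'\succ0$,

$${\det}_+H=\det H'\Big(1-\frac{g_1^TH'^{-1}g_1}{2\hat y_1}\Big)_+\le\det H'\,\frac{e^{2\eta\hat y_1-\eta g_1^TH'^{-1}g_1}}{2\eta\hat y_1}.$$

Averaging over $g_1$ replaces each eigenvalue $s$ in $\det H'$ by
$$s(1+2\eta/s)^{-1/2}\le|s-\eta+\mathrm i\sqrt3\eta| .$$
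Apply Lemma 4 with $(c_0,c_1)=(S-\eta,\sqrt3\eta)$. Restoring the factor for $\hat y_1$ in (8) costs at most $\hat y_1/(u-\hat y_1)$. This gives (9) with $L_j$ replaced by

$$\frac{e^{-4\eta(u-\hat y_1)}}{4\eta^2(u-\hat y_1)^2}\exp\big(4u\eta(\Delta+\sqrt3\,\xi_1\cos\vartheta)\big).$$

Both $\Delta$ and $|\xi_1\cos\vartheta|$ are at most $\sqrt{2\Delta}$, so the claim follows.

*Step 3: integration over $h$.* Use $-|M|^2\le\omega^2-2\omega\operatorname{Re}M$, and put $r=y-u$. Multiply the law of $h$ by $e^{\beta^2\omega^2-2\beta^2\omega\cos\varphi+2uy}/(yZ)$. The resulting measure is

$$d\nu=\frac{e^{x\cos\varphi-|re^{\mathrm i\varphi}-\alpha|^2}}{\pi\,\mathbb Ee^{x\cos\varphi}}\,dr\,d\varphi\qquad(r>-u).$$

Thus $r_+d\nu$ is the law $CN(\alpha,1)$ tilted by $e^{x\cos\varphi}$. Denote its expectation by $\tilde{\mathbb E}$, and let $\tilde\omega=\tilde{\mathbb E}\cos\varphi$. We need three facts.

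- By (4), $\tilde{\mathbb E}(2r-1/r)=2\alpha\tilde\omega$. Also $\tilde{\mathbb E}r^2\le C(1+\rho)$.
- By (5) and convexity, $|\tilde\omega-\omega|\le C|x|/(1+\alpha^2)\le C\omega(u+\sin^2\theta)$. By (6), $u\alpha\omega=\gamma\cos^2\theta_*$ at $\theta_*$. Hence $Nu\alpha\tilde\omega=k(1+O(\sin^2\theta)+o(1))$.
- On $|r|\le1$, the density of $\nu$ is at most $e^{2|x|-(\alpha-1)_+^2}\le C$, provided $\theta_0$ is small.

Let $q=(r^2+w^2)^{1/2}$. The mean of the two numbers $|y-ue^{\mathrm i(\vartheta\pm\arccos\xi_0)}|^2$ is $r^2+2yu\Delta$. Therefore

$$q\le|r|+\frac{w^2}q,\qquad\frac{d_+d_-}q\le|r|+2u\Delta\mathbf 1_{r>0}+\frac{2u}N+\frac{C(u^2\Delta+w^2)}q .$$

In the following integrals $r\ge-(j+1)w$. We have $\int d\nu\le C$, $\int q^{-1}d\nu\le C\log(1/w)$ and $\int_{r<0}|r|d\nu\le Cj^2w^2$. For $r>0$, use $e^{-4uy\Delta}\le1-4ur\Delta+8u^2r^2\Delta^2$. Together with (7), this yields

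$$\Big(\int q\,d\nu\Big)^N\le e^{C\kappa j^2+o(1)},\qquad\Big(\int e^{-4uy\Delta}\frac{d_+d_-}q\,d\nu\Big)^N\le e^{-4k'\Delta+C\kappa j^2+o(1)},$$

where $k'=k(1+O(\sin^2\theta)+o(1))$.

Apply the Cauchy–Schwarz inequality to (9) with the weight $\prod q(r_i)$. The contribution of $\mathcal E_j$ to $K(\theta)$ is then at most

$$AZ^Ne^{C\kappa j^2+o(1)}\big(\mathbb E\,L_je^{-4k'\Delta}\big)^{1/2}.$$

The angle $\arccos\xi_0$ has density $\frac8{3\pi}\sin^4$. Laplace's method at the two zeros of $\Delta$ gives $\mathbb Ee^{-4k'\Delta}\sim1/(8\pi k'^3)$. Stirling's formula gives $A(8\pi k^3)^{-1/2}\sim(k/eu)^{2k}$. So $\mathcal E_J$ contributes at most the asserted bound.

For $j>J$, use $20c_2j\sqrt{k\Delta}\le2k'\Delta+Cc_2^2j^2$. For small $c_2$, the relative contribution of $\mathcal E_j$ is at most $Ce^{-cj^2}$. Let $m\to\infty$ and then $J\to\infty$. ∎

**Proof of Theorem 1.** Let $\theta\le\theta_0$, and put $s=\sin\theta/\sin\theta_*$ and $\Theta=\beta\omega-u\cot\theta$. Then $x=-2\beta\Theta$, so (5) gives

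$$\log Z\le\gamma/s^2-(1-C\sin^2\theta)\Theta^2 .$$

The function $\log(\omega/\alpha)$ is Lipschitz in $\log\alpha$. Hence (6) gives $\Theta=\sqrt\gamma\,(s-1/s)(1+O(\sin^2\theta))$. Consequently

$$N\log Z\le k\big(2-s^2+C\kappa(s^2-1)^2\big).$$

By Lemma 5 and Stirling's formula, the range $\theta\le\theta_0$ contributes to (2) at most

$$\sqrt{\frac{2k}\pi}\int(1+C\kappa s^2+o(1))\,e^{-k[s^2-1-2\log s-C\kappa(s^2-1)^2]}\,\frac{ds}s ,$$

where $\kappa s^2\le\sin^2\theta_0$. For $s\le2$, the last term in the bracket is $o(1)$ times $s^2-1-2\log s$. For $s>2$ it is at most half of that quantity, if $\theta_0$ is small. Laplace's method at $s=1$ shows that the expression tends to one, and that the range $s>2$ contributes $o(1)$. Lemma 3, $\mathcal N\ge1$ and $\theta_*\to0$ complete the proof. ∎

**Remark 1** Under the assumptions of Theorem 1, with high probability any solver that stops at a local minimum of (1) has found the maximum likelihood estimate, whatever its initial value.

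## 5 Many Local Minima Exist above the Critical Noise Level

Let $\sigma_c'$ be $\sigma_c$ with $\log(m/n)$ replaced by $\log\min(n,m/n)$. Thus $\sigma_c'=\sigma_c$ when $n\ge\sqrt m$.

**Theorem 2** *Fix $0<\varepsilon<1/2$. In the model of Section 2, let $m^\varepsilon\le n\le m^{1-\varepsilon}$ and $\sigma\ge(1+\varepsilon)\sigma'_c$. With probability tending to one, (1) has at least $(\log m)^{\varepsilon n/5}$ local minima whose shapes make an angle $\pi/2-o(1)$ with the true shape.*

### 5.1 Shapes surrounded by a barrier

In this section $n_*=\min(k,N/k)$ and $t=\log n_*\asymp\log N$. For large $m$,

$$\rho\le\bar\rho,\qquad\bar\rho^2=(1-\varepsilon)\tfrac4\pi\gamma t\log t .$$

Fix $\delta>0$ small in terms of $\varepsilon$, and put

$$\ell=n_*^{-(1-\delta)/2},\quad t_\ell=(1-\delta)t,\quad\eta^2=\ell^2t,\quad\lambda=\frac{(1+\delta)\sqrt\pi\bar\rho}{2t_\ell},\quad B=\sqrt{Nkt}\,\ell^2 .$$

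Then

$$N\ell^2\ge kn_*^\delta,\qquad k\ell^2\ge n_*^\delta,\qquad N\lambda^2t_\ell\le(1-\varepsilon/2)k\log t .\tag{10}$$

Consider shapes $e\perp\mu$, which form a copy of $\mathbb{CP}^{k-1}$. For these, $h_i\sim CN(0,1)$. Let $\zeta_i=\langle a_i,\mu\rangle/\sqrt\rho\sim CN(\sqrt\rho,1)$, and let $b'_i\in\mathbb C^{k-1}$ be the part of $b_i$ orthogonal to $\mu$. Define

$$f(y)=\frac1{\max(y,\ell)}-\mathbb E\frac1{\max(y,\ell)},\qquad\phi_i=\min(|\zeta_i|^2,t),\qquad\chi_i=1-\lambda f(y_i)\phi_i .$$

We have $\mathbb E\chi_i=1$, $|\chi_i-1|\le N^{-c}$ and $\mathbb Ef^2=t_\ell+O(1)$. Also $\mathbb E\phi\to1$, $\mathbb E\phi^2\to2$ and $\mathbb E\phi|\zeta|^2\to2$.

The weight

$$W(e)=\exp\Big(-\frac{\|\sum b_i'\|^2}{N\eta^2}\Big)\prod_i\chi_i$$

favors shapes at which $\psi$ has small gradient and is concave at scale $\ell$. Its mean is $\bar W=(1+\eta^{-2})^{-(k-1)}$.

**Definition 1** *Let $C_0$ be a large constant. A shape $e\perp\mu$ is called good if the following hold for every $v\perp e$ in $\mathbb C^{k+1}$ with $\|v\|=\ell$:*

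*(a)* $\prod\chi_i\le t^{(1-\varepsilon/3)k}$;

*(b)* $\#\{i:y_i<\ell\}+\sum_{y_i\ge\ell}|\langle a_i,v\rangle|^2/y_i^2\le C_0Nt\ell^2$;

*(c)* $\sum|\langle a_i,e+v\rangle|-\sqrt{1+\ell^2}\,\psi(e)\le-B$.

We shall use the following inequality twice. For $h,x,d\in\mathbb C$,

$$\big|\,|h+x+d|-|h+x|-|h+d|+|h|\,\big|\le\min\big(2|d|,\,4|d||x|/|h|\big).\tag{11}$$

The first bound is the triangle inequality. The second follows by differentiating along $d$ when $|d|\le|h|/2$, and from the trivial bound $2|x|$ otherwise.

**Lemma 6** *Under the law of the data with density $W(e)/\bar W$, the shape $e$ is good with probability at least $1/2$ for large $m$.*

**Proof.** Under this law the pairs $(h_i,\zeta_i)$ are independent with density $\chi$, and the phases $\varphi_i$ remain uniform. Moreover
$$b_i'=G_i-(1-\eta')\bar G,\qquad\eta'=\eta/\sqrt{1+\eta^2},$$
where the $G_i$ are independent standard Gaussian vectors with average $\bar G$. With high probability $\|\bar G\|\le2\sqrt\gamma$.

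Write $v=(v_0,v')$, with $v_0$ the coordinate along $\mu$. Then $e^{-\mathrm i\varphi_i}\langle a_i,v\rangle=x_i+d$, where

$$x_i=e^{-\mathrm i\varphi_i}\zeta_i\bar v_0+\langle G_i,v'\rangle,\qquad|d|\le2\ell\sqrt\gamma .$$

*Condition (a).* The sum $\sum\log\chi_i$ has mean $(1+o(1))N\lambda^2t_\ell$ and variance of the same order. Use (10).

*Condition (b).* The expectations of $\#\{y_i<\ell\}/\ell^2$ and of $\sum(1+|\zeta_i|^2)/\max(y_i,\ell)^2$ are $O(Nt)$. By Chevet's inequality, the matrix with rows $G_i/\max(y_i,\ell)$ has expected norm $O(\sqrt{Nt}+\sqrt k/\ell)=O(\sqrt{Nt})$. For large $C_0$, condition (b) and its analogue for the $x_i$ therefore hold with probability at least $0.9$.

*Condition (c).* Let $\Phi(y,x)=|y+x|-\operatorname{Re}x-\sqrt{1+\ell^2}\,y$. The left side of (c) is

$$\operatorname{Re}\sum(x_i+d)+\sum\Phi(y_i,x_i+d).$$

Uniformly in $v$, the linear term is $O_P(\sqrt N\ell+\eta\sqrt{Nk}\,\ell)=O_P(B)$. By (11), (b) and $|y+d|\le y+\operatorname{Re}d+|d|^2/(2y)$, removing $d$ from the second sum costs $O_P(N\gamma\ell^2+N\sqrt{\gamma t}\,\ell^2)=O_P(B)$.

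Next we bound the fluctuation of $\sum\Phi(y_i,x_i)$. We have

$$|\Phi(y,x)-\Phi(y,\tilde x)|\le2|x-\tilde x|\min\big(1,(|x|+|\tilde x|)/y\big),$$

and $\mathbb E\min(1,X^2/y^2)\le C(\ell^2+X^2t)$ for fixed $X$. So for $j\ge2$, the $j$th absolute moment of one increment between $v$ and $\tilde v$ is at most $C^jj!\,\|v-\tilde v\|^j\ell^2t$. By Bernstein's inequality, the centered sum of the increments exceeds $C\|v-\tilde v\|(\ell\sqrt{Nts}+s)$ with probability at most $2e^{-s}$. Chaining over nets of the ball of radius $\ell$ in $\mathbb R^{2k}$ (Vershynin 2018) gives

$$\sup_v\Big|\sum\Phi(y_i,x_i)-N\,\mathbb E(\chi\Phi)\Big|=O_P(B+k\ell)=O_P(B),$$

where $\mathbb E$ refers to the unweighted law.

It remains to bound $\mathbb E(\chi\Phi)=\mathbb E\Phi-\lambda\mathbb E(f\phi\Phi)$. The variable $|y+x|$ is the modulus of a $CN(\sqrt\rho\,\bar v_0,1+\ell^2)$ variable. By (3),

$$\mathbb E\Phi\le(1+o(1))\tfrac{\sqrt\pi}4\bar\rho\,|v_0|^2 .$$

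Let $\Omega=|y+x|-y-\operatorname{Re}x$, so that $0\le\Omega\le|x|^2/(2y)$. Then
$$\mathbb E(f\phi\Phi)=\mathbb E\big(\phi\,\Omega/\max(y,\ell)\big)+O(\ell^2).$$
Given $\zeta$, the variable $x$ is circularly symmetric and independent of $y$. When $|x|\le y$, the average of $\Omega$ over the phase of $x$ is at least $|x|^2/(4y)$. Restricting to $|x|\le t\ell\le y$ gives

$$\mathbb E(f\phi\Phi)\ge(1-o(1))\tfrac{t_\ell}4\big(2|v_0|^2+\|v'\|^2\big).$$

By the choice of $\lambda$,

$$N\,\mathbb E(\chi\Phi)\le-(\delta-o(1))\tfrac{\sqrt\pi}4N\bar\rho\,\ell^2\le-cB\sqrt{\log t}.$$

This dominates every $O_P(B)$ term, so (c) holds with high probability. ∎

### 5.2 The second moment

Let $X$ be the average of $W(e)\mathbf 1\{e\text{ is good}\}$ over $\mathbb{CP}^{k-1}$. Lemma 6 gives $\mathbb EX\ge\bar W/2$.

**Lemma 7** $\mathbb EX^2\le CN^3\bar W^2$.

**Proof.** Take two shapes with $\langle e,e'\rangle=R\in[0,1)$. Primes on $h,y,\varphi,\chi$ refer to $e'$. Put

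$$q=1-R^2,\qquad s=1+\log(1/q),\qquad Q=\frac1N\sum e^{\mathrm i(\varphi_i-\varphi_i')} .$$

For independent uniform shapes, $R^2$ has density $(k-1)q^{k-2}$. In both Gaussian weights keep only the $k-2$ coordinates orthogonal to $\mu,e,e'$, and integrate over them. This gives

$$\frac{\mathbb EX^2}{\bar W^2}\le\frac{Ck}{\eta^4}\sup_RI(R),\qquad I(R)=\mathbb E\Big[\mathbf 1_{(a)}\prod_i\chi_i\chi_i'\,\Big(\frac q{\max(1-|Q|^2,\eta^2)}\Big)^{k-2}\Big].$$

Since $\eta^{-2}\le N$, it suffices to prove $I(R)\le C$.

By the Hermite expansion, $\mathbb Ef(y)f(y')$ is a power series in $R^2$ with nonnegative coefficients and no constant term. Also $\mathbb E(1/y'\mid h)\le C\min(q^{-1/2},1/(Ry))$, so $\mathbb E(1/(yy'))\le Cs$. Hence $0\le\mathbb Ef(y)f(y')\le CR^2s$. We obtain

$$\mathbb E\prod\chi_i\chi_i'\le t^{C_1kR^2s/t},\qquad\mathbb E\,\mathbf 1_{(a)}\prod\chi_i\chi'_i\le t^{(1-\varepsilon/3)k}.\tag{12}$$

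Below, probabilities refer to the product law weighted by $\prod\chi_i\chi_i'$, and $\bar Q$ is the mean of $Q$ under that law. The Hermite expansion shows that $\bar Q\ge0$. Let $s_0$ be a large constant.

*Case 1: $s\le s_0$.* The phase of a standard complex Gaussian has weight $\pi/4$ in Hermite degree one. Its remaining weight is in odd degrees at least three. Since $\|\chi-1\|_\infty\to0$,

$$\bar Q\le R\big(\tfrac\pi4+(1-\tfrac\pi4)R^2+o(1)\big)\le(1-c)R .$$

Let $Y=|Q-\bar Q|$. Hoeffding's inequality gives $\mathbb P(Y>x)\le4e^{-cNx^2}$, and convexity gives $|Q|^2\le(1-c)R^2+Y^2/c$. If $Y$ is below a small constant, the ratio in $I(R)$ is at most $e^{-cR^2+CY^2}$. In any case it is at most $N$. Since $k\log N=o(N)$, (12) gives

$$I(R)\le e^{o(k)R^2}\big(Ce^{-ckR^2}+4N^ke^{-cN}\big)\le C .$$

*Case 2: $s>s_0$ and $q\ge\ell^2$.* Given $y\in[\sqrt q,1]$, the mean of $|e^{\mathrm i\varphi}-e^{\mathrm i\varphi'}|^2$ is at least $cq/y^2$. Hence $1-\bar Q\ge cqs$. Each summand of $Q$ has variance at most $2(1-\bar Q)$. By Bernstein's inequality, $1-|Q|^2\ge cqs$ except with probability $4e^{-cN\ell^2}$. By (10) and (12), the exceptional event contributes $o(1)$ to $I(R)$.

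For large $t$,

$$\min(C_1s/t,\ 1-\varepsilon/3)\,\log t\le(1-\varepsilon/4)\log s .$$

For $s\ge t/(2C_1)$ this holds because $\log s\ge(1-o(1))\log t$. For smaller $s$ it holds because $s/\log s$ is increasing. So (12) gives $I(R)\le C^ks^{2-\varepsilon k/4}+o(1)$, with $C$ independent of $s_0$. This is bounded once $s_0$ is large.

*Case 3: $q<\ell^2$.* The ratio in $I(R)$ is at most $1/t$. By (12), $I(R)\le t^{2-\varepsilon k/3}\le1$. ∎

### 5.3 From small probability to high probability

**Proof of Theorem 2.** By the Paley–Zygmund inequality, the event $\mathcal A=\{X\ge\bar W/4\}$ has probability at least $cN^{-3}$. On $\mathcal A$, condition (a) shows that the good shapes occupy at least the fraction

$$\tfrac14(\eta^2/2)^{k-1}t^{-(1-\varepsilon/3)k}$$

of $\mathbb{CP}^{k-1}$. A ball of angular radius $2\ell$ occupies at most the fraction $(2\ell)^{2(k-1)}$. Hence there are at least $t^{\varepsilon k/4}$ good shapes with mutual angles greater than $2\ell$.

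By Gaussian concentration, with probability tending to one the data lie within Euclidean distance $\log N$ of some data set in $\mathcal A$. Let $e$ be a good shape of that data set. Passing to the actual data changes the vector $(\langle a_i,e\rangle)_i$ by at most $\log N$ in norm, and $(\langle a_i,v\rangle)_i$ by at most $\ell\log N$. By (11), (b) and the Cauchy–Schwarz inequality, the left side of (c) changes by at most

$$C\sqrt{Nt}\,\ell\log N=\frac{CB\log N}{\sqrt k\,\ell}=o(B).$$

So for the actual data, $\psi(e)$ exceeds every value of $\psi$ on the sphere of angular radius $\arctan\ell$ about $e$ in $\mathbb{CP}^k$. The maximum over the enclosed ball is therefore an interior local maximum. These balls are disjoint, and their centers are orthogonal to $\mu$. Lemma 1 and $t^{\varepsilon k/4}\ge(\log m)^{\varepsilon n/5}$ complete the proof. ∎

**Remark 2** For $m^\varepsilon\le n<\sqrt m$, the levels in Theorems 1 and 2 differ by the bounded factor $(\log(m/n)/\log n)^{1/4}$. The exact constant in that range is not determined here.

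## 6 Examples

### 6.1 A polynomial feature/pose ratio

Let $n=m^a$ with $1/2\le a<1$. The transition occurs at

$$\sigma_c=\frac D2\Big(\frac{\pi m^{1+a}}{(1-a)\log m\,\log\log m}\Big)^{1/4}.$$

It depends on the map only through $D$, and it does not depend on the trajectory. It increases with the number of features, in line with the two-step simulations of Wang et al. (2015). For large $m$ it exceeds the level $D\sqrt{n/\log m}$ of Ling (2021) by more than the factor $m^{(1-a)/4}$.

Near $\sigma_c$ we have $\rho\to0$, so a single scan would say almost nothing about its own orientation even if the map were known. Just below $\sigma_c$, the joint problem still has one local minimum, and that minimum recovers the shape of the map.

### 6.2 Comparison with the statistical limit

Suppose that the orientations and the direction of $\mu$ are uniformly random. Consider the likelihood ratio of the centered scans against pure noise. If $R$ is the modulus of the inner product of two independent directions, its second moment is

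$$\mathbb E\,I_0(2\rho R)^N\le\mathbb Ee^{N\rho^2R^2}\le\Big(1-\frac{N\rho^2}{k+1}\Big)^{-1}\qquad(N\rho^2<k+1).$$

This tends to one when $\sigma\gg D(mn)^{1/4}$, and the scans then cannot be distinguished from noise. Under the assumptions of Theorem 1, uniqueness thus persists to within a factor $O((\log m\log\log m)^{1/4})$ of the level at which no method can recover the map.

## 7 Conclusions and Future Works

For fully observed planar SLAM with a common spherical covariance and no odometry, the noise level at which spurious local minima appear has been determined, including its constant, for $\sqrt m\le n\le m^{1-\varepsilon}$. The statements on both sides of the threshold hold with high probability. The constant comes from a balance between two terms. With $t=\log(m/n)$, noise creates about $t^{\,n}$ candidate minima orthogonal to the true map, and each withstands the pull of the true map with probability about $\exp(-\pi m\rho^2/(4t))$.

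The exact constant for $n<\sqrt m$ is not settled here. Feature/pose ratios beyond $n\le m^{1-\varepsilon}$, limited sensor range, odometry and the 3D problem are also outside the theorems.
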